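\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Self-normalized Concentration for Kernelized Bandits\\ by Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the self-normalized concentration inequality of Chowdhury and Gopalan, with its original constants and uniformly over time. The inequality says that a certain ratio of Gaussian densities stays below $1/\delta$. Replacing the latest noise variable by a Gaussian one can only increase the conditional mean of this ratio, and the Gaussian variable then integrates out. The ratio is therefore a super-martingale. The proof constructs no mixture over functions, parameters or sequences, takes no limit in the dimension, and completes no square. We also derive the confidence bound and both regret bounds that rest on the inequality.
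\end{abstract}

\section{Introduction}

In a kernelized bandit problem, a learner maximizes an unknown function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations. Each query depends on the earlier noise, so confidence bounds for a fixed design do not apply. \citet{CG17} address this with their Theorem~1, a self-normalized inequality that controls the noise at all times by the log-determinant of the kernel matrix. It is the main theorem of their paper: their confidence bound, and through it their two regret bounds, are derived from it.

The established proofs use the method of mixtures. One sets up a family of exponential super-martingales, averages it against a Gaussian measure, checks that the average is a super-martingale, and evaluates the average in closed form. For a general kernel the natural index set of the family is infinite-dimensional. This has been handled by measures on infinite-dimensional spaces \citep{AY12,CG17}, by truncation and a limit \citep{WWR23}, and by data-dependent measures of growing dimension \citep{FRKP23,FR25}.

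We work with the closed form directly. Our contributions are as follows.
\begin{itemize}
\item We prove the inequality from one scalar comparison, the fact that marginals of a Gaussian vector are Gaussian, and Ville's inequality. Appendix~A contains the entire proof, including the comparison.
\item We show that the same argument covers every $\eta\ge0$ at once, whether or not the kernel matrix is singular. It yields the finite-dimensional and Hilbert space inequalities as special cases and assumes neither.
\item We deduce the other three theorems of \citet{CG17} without using any of their lemmas. These deductions are condensed forms of known arguments.
\end{itemize}
What we offer as new is the proof of the first theorem. The inequality, the super-martingale and the device behind the scalar comparison are all known; Sections~\ref{sec:main} and~\ref{sec:overview} give the attributions.

\section{Problem Statement}
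\label{sec:problem}

Let $k$ be a measurable, symmetric, positive semi-definite kernel on a measurable space $D$, for instance $\Real^d$ or a subset of it. Let $\{\cF_t\}_{t\ge0}$ be a filtration. For $t\ge1$, the point $x_t\in D$ is $\cF_{t-1}$-measurable, and the real noise variable $\epsilon_t$ is $\cF_t$-measurable and conditionally $R$-sub-Gaussian for a constant $R\ge0$:
\begin{equation}
\label{eq:noise}
\E\big[e^{\theta\epsilon_t}\mid\cF_{t-1}\big]\le e^{\theta^2R^2/2}\qquad\text{for all }\theta\in\Real.
\end{equation}
Write $\epsilon_{1:t}=[\epsilon_1,\dots,\epsilon_t]^T$, $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\norm{u}_Q^2=u^TQu$. An empty determinant equals $1$. Theorem~\ref{thm:main} needs nothing more.

\textbf{Regularity Assumptions.} For the bandit results we also assume that $k(x,x)\le1$ on $D$, and that the learner observes $y_t=f(x_t)+\epsilon_t$ for a fixed $f$ in the RKHS of $k$ with $\norm{f}_k\le B$. The reproducing property $f(x)=\inner{f}{k(x,\cdot)}_k$ then gives $\abs{f}\le B$.

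\textbf{Regret.} With $x^\star$ a maximizer of $f$, the regret after $T$ rounds is $R_T=\sum_{t=1}^T\big(f(x^\star)-f(x_t)\big)$.

\section{Algorithms}

Fix $\lambda>0$, put $k_t(x)=[k(x_1,x),\dots,k(x_t,x)]^T$, and define
\begin{align*}
\mu_t(x)&=k_t(x)^T(K_t+\lambda I)^{-1}y_{1:t},\\
k_t(x,x')&=k(x,x')-k_t(x)^T(K_t+\lambda I)^{-1}k_t(x'),\qquad \sigma_t^2(x)=k_t(x,x).
\end{align*}
The maximum information gain $\gamma_t$ is the supremum of $\frac12\ln\det(I+\lambda^{-1}K_t)$ over all choices of $t$ points of $D$, repetitions allowed. The two algorithms below are those of \citet{CG17}, who take $\lambda=1+2/T$.

\textbf{IGP-UCB.} In round $t$, play a maximizer over $D$ of $\mu_{t-1}+\beta_t\sigma_{t-1}$, where
\[
\beta_t=B+R\sqrt{2(\gamma_{t-1}+1+\ln(1/\delta))}.
\]

\textbf{GP-TS.} In round $t$, draw a Gaussian process $f_t$ with mean $\mu_{t-1}$ and covariance $v_t^2k_{t-1}(\cdot,\cdot)$, where
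\[
v_t=B+R\sqrt{2(\gamma_{t-1}+1+\ln(2/\delta))},
\]
and play a maximizer of $f_t$ over a prescribed finite set $D_t\subset D$.

\section{Main Results}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\eta\ge0$ and $0<\delta\le1$, and put $A_t=(1+\eta)I+K_t$. With probability at least $1-\delta$, for all $t\ge0$ simultaneously,
\begin{equation}
\label{eq:main}
\norm{\epsilon_{1:t}}^2_{I-A_t^{-1}}\le 2R^2\ln\frac{\sqrt{\det A_t}}{\delta}.
\end{equation}
\end{theorem}

If $G=K_t+\eta I$ is invertible, then
\[
I-A_t^{-1}=G(I+G)^{-1}=\big((K_t+\eta I)^{-1}+I\big)^{-1}.
\]
Thus \eqref{eq:main} is exactly the inequality of \citet[Theorem~1]{CG17} in both of their cases: $\eta>0$, and $\eta=0$ with $K_t$ positive definite.

\textit{\textbf{Remark.}} Take $D$ to be a separable Hilbert space, $k=\inner{\cdot}{\cdot}/\rho$ with $\rho>0$, and $\eta=0$. Let $\Phi h=[\inner{x_s}{h}]_{s\le t}$, $S_t=\sum_{s\le t}\epsilon_sx_s=\Phi^*\epsilon_{1:t}$ and $V_t=\rho I+\Phi^*\Phi$. Since $V_t\Phi^*=\rho\,\Phi^*A_t$, we have $\Phi V_t^{-1}\Phi^*=K_tA_t^{-1}=I-A_t^{-1}$. The left side of \eqref{eq:main} is then $\inner{S_t}{V_t^{-1}S_t}$. This is the bound of \citet{APS11} with regularizer $\rho I$, in the Hilbert space form of \citet{AY12} and \citet{WWR23}.

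\textbf{Comparison with the double mixture.} \citet{CG17} average over a Gaussian process and an independent Gaussian sequence. They reduce the average to an integral over $\Real^t$ and evaluate it by completing a matrix square. Our proof has neither auxiliary process and omits that calculation.

\textbf{Comparison with truncation.} \citet{WWR23} take the finite-dimensional mixture theorem as given and apply it to projections. They then show that the quadratic forms and Fredholm determinants converge, and conclude by Fatou's lemma. We need neither the finite-dimensional theorem nor the passage to the limit, and no feature space appears in the proof.

\textbf{Comparison with adaptive mixtures.} The closest argument, and the simplest earlier one we know, is that of \citet{FRKP23}, applied to kernels by \citet{FR25}. Centering their Gaussian mixture at the true function values, with covariance $R^2(K_t+\eta I)$, gives \eqref{eq:main}. Before Ville's inequality, this route has three stages:
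\begin{enumerate}
\item construct martingales indexed by real sequences;
\item prove that averaging them against a consistent sequence of random measures on $\Real^t$ preserves the martingale property;
\item evaluate the resulting $t$-dimensional integral, whose Gaussian measure may be singular when $\eta=0$.
\end{enumerate}
We share with them the use of nested, predictable matrices. In place of the three stages we have one comparison between two scalar expectations (Lemma~\ref{lem:compare}), followed by taking a marginal. The only auxiliary average is over a single standard normal variable, inside that lemma.

Theorem~\ref{thm:main} gives the following confidence bound.

\begin{theorem}
\label{thm:conf}
Let $\lambda>0$ and $0<\delta\le1$. With probability at least $1-\delta$, for all $t\ge0$ and $x\in D$,
\[
\abs{\mu_t(x)-f(x)}\le\Big(B+R\lambda^{-1/2}\sqrt{2(\gamma_t+\ln(1/\delta))}\Big)\sigma_t(x).
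\]
\end{theorem}

For $\lambda\ge1$ the bracket is at most $\beta_{t+1}$, so this contains Theorem~2 of \citet{CG17}. The form with general $\lambda$ goes back to \citet{AY12}.

\subsection{Regret Bound of IGP-UCB}

\begin{theorem}
\label{thm:ucb}
Let $\lambda\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, IGP-UCB has $R_T\le4\beta_T\sqrt{\lambda T\gamma_T}$.
\end{theorem}

For $\lambda=1+2/T$ and fixed $R$ this is $O\big(B\sqrt{T\gamma_T}+\sqrt{T\gamma_T(\gamma_T+\ln(1/\delta))}\big)$, which is Theorem~3 of \citet{CG17}.

\subsection{Regret Bound of GP-TS}

\begin{theorem}
\label{thm:ts}
Let $\lambda\ge1$ and $0<\delta<1$. Suppose that $\abs{D_t}\le N$ and $\max_{D_t}f\ge f(x^\star)-1/t^2$ for all $t\le T$, and put $c=v_T\big(1+\sqrt{2\ln(40NT)}\big)$. With probability at least $1-\delta$, GP-TS has
\[
R_T\le44\,c\sqrt{\lambda T\gamma_T}+18B\sqrt{T\ln(2/\delta)}+2.
\]
\end{theorem}

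The discretizations of $D\subset[0,r]^d$ used by \citet{CG17} satisfy the hypothesis with $N=(BLrdT^2)^d$, where $L$ is a smoothness constant of the kernel. Treat $R,L,r$ as constants, as they do, and write $\Gamma=\sqrt{\gamma_T+\ln(2/\delta)}$. Then $c=O\big((B+\Gamma)\sqrt{d\ln(BdT)}\big)$ and $\sqrt{\gamma_T}\le\Gamma$. For $\lambda=1+2/T$ we obtain their Theorem~4:
\[
R_T=O\Big(\Gamma\sqrt{d\ln(BdT)}\,\big(\sqrt{T\gamma_T}+B\sqrt{T\ln(2/\delta)}\big)\Big).
\]

\section{Overview of Techniques}
\label{sec:overview}

This section explains the ideas. The complete proofs are in the appendix.

\textbf{Proof Sketch for Theorem~\ref{thm:main}.} Scale so that $R=1$. Let $M_t$ be the density of $\cN(0,A_t)$ divided by that of $\cN(0,I)$, evaluated at $\epsilon_{1:t}$. Then \eqref{eq:main} says that $M_t\le1/\delta$. Suppose that $\epsilon_t$ were standard normal given the past. Its density would cancel the last factor of the denominator, and the conditional mean of $M_t$ would be $M_{t-1}$, by taking a marginal of the numerator. Sub-Gaussian noise can only lower this mean. Indeed, $M_t$ is the exponential of a convex quadratic in $\epsilon_t$, hence a positive combination of the functions $e^{\theta\epsilon_t}$, and for those functions the comparison is the hypothesis \eqref{eq:noise}.

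\textbf{Proof Sketch for Theorem~\ref{thm:conf}.} The estimation error is a bias term plus a noise term. Cauchy--Schwarz bounds each by a multiple of $\sigma_t(x)$. Theorem~\ref{thm:main}, for the kernel $k/\lambda$ and $\eta=0$, controls the second multiple.

\textbf{Proof Sketch for Theorems~\ref{thm:ucb} and~\ref{thm:ts}.} The regret of IGP-UCB in each round is at most $2\beta_t\sigma_{t-1}(x_t)$. For GP-TS a similar bound holds in conditional mean, because the sample is optimistic with constant probability. The sum of the standard deviations is controlled by $\gamma_T$.

\textbf{Related work.} The method of mixtures goes back to \citet{RS70}, and was developed for self-normalized processes by \citet{PKL04} and \citet{APS11}. Our $M_t$ is the process that this method produces. Its reading as a marginal likelihood ratio is classical, and is used for Gaussian process regression by \citet{NR21} and \citet{KKMM25}; the latter also extend likelihood mixing to sub-Gaussian noise.

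Lemma~\ref{lem:compare} is a scalar, conditional instance of a standard device, the linearization of a square by a Gaussian variable, which \citet{HKZ12} use for fixed quadratic forms. Replacing variables by Gaussians one at a time is Lindeberg's idea, and \citet{Z25} uses a comparison through the tower rule to prove the Hanson--Wright inequality. Our observation is that one such replacement, followed by a marginal, already gives the super-martingale property for the adaptively chosen forms in \eqref{eq:main}.

Other routes to self-normalized bounds are variational \citep{Z24,CR25} or pass through online regression \citep{CQRZ26}. \citet{O26} treats Hilbert-valued sub-Gaussian increments by finite-rank approximation. \citet{J26} verifies a log-determinant super-martingale one step at a time for bounded increments, by a second-order expansion and an interpolation argument.

\section{Conclusion}

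The self-normalized inequality for kernelized bandits follows from two facts. Under Gaussian noise the relevant process is a likelihood ratio, and among sub-Gaussian laws the Gaussian maximizes its conditional mean. The second fact is one-dimensional, so the dimension of the RKHS never enters the proof.

\section*{Appendix}

\section*{A. Proof of Theorem~\ref{thm:main}}

If $R=0$, the noise vanishes almost surely and both sides of \eqref{eq:main} are zero. Otherwise divide the noise by $R$, so that $R=1$. Let $\varphi$ be the standard normal density on $\Real$, and recall that $\int e^{\theta z}\varphi(z)\,dz=e^{\theta^2/2}$.

\begin{lemma}
\label{lem:compare}
If $F(z)=\exp(a^2z^2/2+bz+c)$ with $a,b,c$ real and $\cF_{t-1}$-measurable, then
\[
\E[F(\epsilon_t)\mid\cF_{t-1}]\le\int F(z)\varphi(z)\,dz .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the conditional law of $\epsilon_t$ given $\cF_{t-1}$. By \eqref{eq:noise}, almost surely $\int e^{\theta z}\nu(dz)\le\int e^{\theta z}\varphi(z)\,dz$ for all $\theta$.\footnote{One null set serves for all rational $\theta$, and Fatou's lemma extends the inequality to real $\theta$.} Since $F(z)=\int e^{(aw+b)z+c}\varphi(w)\,dw$, Tonelli's theorem gives
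\[
\int F\,d\nu=\iint e^{(aw+b)z+c}\,\nu(dz)\,\varphi(w)\,dw
\le\iint e^{(aw+b)z+c}\,\varphi(z)\,dz\,\varphi(w)\,dw=\int F\varphi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_t$ be the density of $\cN(0,A_t)$, which exists because $A_t\succeq I$. Put $p_0=M_0=1$ and
\[
M_t=\frac{p_t(\epsilon_1,\dots,\epsilon_t)}{\varphi(\epsilon_1)\cdots\varphi(\epsilon_t)}
=\frac{1}{\sqrt{\det A_t}}\exp\Big(\frac12\norm{\epsilon_{1:t}}^2_{I-A_t^{-1}}\Big).
\]
The matrix $I-A_t^{-1}$ is positive semi-definite and $\cF_{t-1}$-measurable. Hence $\ln M_t$ is a convex quadratic in $\epsilon_t$ with $\cF_{t-1}$-measurable coefficients, and Lemma~\ref{lem:compare} gives
\[
\E[M_t\mid\cF_{t-1}]
\le\frac{\int p_t(\epsilon_1,\dots,\epsilon_{t-1},z)\,dz}{\varphi(\epsilon_1)\cdots\varphi(\epsilon_{t-1})}
=M_{t-1}.
\]
The equality holds because $A_{t-1}$ is the upper left block of $A_t$, so that $p_{t-1}$ is the marginal of $p_t$. Thus $\{M_t\}$ is a non-negative super-martingale with $M_0=1$. For any such process, Ville's inequality \citep{V39} states that $\Prob[\exists t\ge0:M_t>1/\delta]\le\delta$. Taking logarithms in $M_t\le1/\delta$ gives \eqref{eq:main}.
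\end{proof}

\textit{\textbf{Remark.}} Convexity in $\epsilon_t$ requires only that the last diagonal entry of $A_t^{-1}$, which equals $\det A_{t-1}/\det A_t$, be at most $1$. The proof therefore applies to any nested, predictable, positive definite matrices with $1\le\det A_1\le\det A_2\le\cdots$. These include cases, such as $A_2=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$, in which $A_t-I$ is indefinite and there is no measure $\cN(0,A_t-I)$ to mix over.

\section*{B. Information Theoretic Results}

The rest of the appendix concerns the consequences of Theorem~\ref{thm:main}. The next estimate is due to \citet{SKKS10}, up to the constant.

\begin{lemma}
\label{lem:sum}
The sequence $\gamma_t$ is non-decreasing. If $\lambda\ge1$, then $\sum_{t=1}^T\sigma_{t-1}(x_t)\le2\sqrt{\lambda T\gamma_T}$.
\end{lemma}

\begin{proof}
For any sequence of points, the Schur complement formula gives
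\[
\det(I+\lambda^{-1}K_t)=\det(I+\lambda^{-1}K_{t-1})\big(1+\lambda^{-1}\sigma_{t-1}^2(x_t)\big),
\]
which proves the first claim. Since $u\le2\ln(1+u)$ on $[0,1]$ and $\sigma_{t-1}^2(x_t)\le1\le\lambda$, it also gives
\[
\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le2\lambda\ln\det(I+\lambda^{-1}K_T)\le4\lambda\gamma_T.
\]
The second claim follows by Cauchy--Schwarz.
\end{proof}

\section*{C. Proof of Theorem~\ref{thm:conf}}

Fix $t$ and $x$, and set
\begin{align*}
a&=(K_t+\lambda I)^{-1}k_t(x),& g&=k(x,\cdot)-\textstyle\sum_{i\le t}a_ik(x_i,\cdot),\\
b&=(K_t+\lambda I)^{-1}\epsilon_{1:t},& h&=\textstyle\sum_{i\le t}b_ik(x_i,\cdot).
\end{align*}
Expanding the inner products and using $k_t(x)-K_ta=\lambda a$, we get
\[
\norm{g}_k^2+\lambda\norm{a}^2=\sigma_t^2(x),\qquad\inner{g}{h}_k=\lambda a^Tb.
\]
The first identity is a known decomposition of the posterior variance \citep[see][]{V21}. As $\mu_t(x)=a^Ty_{1:t}$,
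\[
f(x)-\mu_t(x)=\inner{f}{g}_k-a^T\epsilon_{1:t}.
\]
The first term is at most $B\sigma_t(x)$ in absolute value. For the second, $a^T\epsilon_{1:t}=\inner{g}{h}_k+a^TK_tb$, so Cauchy--Schwarz gives
\[
(a^T\epsilon_{1:t})^2\le\big(\norm{g}_k^2+\lambda\norm{a}^2\big)\big(b^TK_tb+\lambda^{-1}\norm{K_tb}^2\big)
=\frac{\sigma_t^2(x)}{\lambda}\norm{\epsilon_{1:t}}^2_{K_t(K_t+\lambda I)^{-1}}.
\]
Now $K_t(K_t+\lambda I)^{-1}=I-(I+\lambda^{-1}K_t)^{-1}$. Apply Theorem~\ref{thm:main} with the kernel $k/\lambda$ and $\eta=0$. With probability at least $1-\delta$, the last squared norm is at most $2R^2(\gamma_t+\ln(1/\delta))$ for every $t$. This event does not depend on $x$.\qed

\section*{D. Analysis of IGP-UCB (Theorem~\ref{thm:ucb})}

This is the usual optimism argument. On the event of Theorem~\ref{thm:conf}, the choice of $x_t$ gives
\[
f(x^\star)\le\mu_{t-1}(x^\star)+\beta_t\sigma_{t-1}(x^\star)\le\mu_{t-1}(x_t)+\beta_t\sigma_{t-1}(x_t)\le f(x_t)+2\beta_t\sigma_{t-1}(x_t).
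\]
Sum over $t\le T$, and use $\beta_t\le\beta_T$ and Lemma~\ref{lem:sum}.\qed

\section*{E. Analysis of GP-TS (Theorem~\ref{thm:ts})}

We use the constant probability of optimism, as in \citet{AG13}. Following \citet{AL17}, we do so without classifying arms as saturated.

Let $\cH_t=\sigma(x_1,y_1,\dots,x_t,y_t)$, and write $\Prob_t$ and $\E_t$ for probability and expectation given $\cH_{t-1}$. Let $x_t^\star$ maximize $f$ on $D_t$, and define
\[
\Delta_t=f(x_t^\star)-f(x_t)\in[0,2B],\qquad W_t=\min\{c\,\sigma_{t-1}(x_t),B\}.
\]
Let $E_t\in\cH_{t-1}$ be the event that $\abs{\mu_{t-1}-f}\le v_t\sigma_{t-1}$ on $D_t$. By Theorem~\ref{thm:conf}, all the $E_t$ hold with probability at least $1-\delta/2$.

\textbf{One round.} Fix a history in $E_t$, and consider the events
\[
C=\{\abs{f_t-f}\le c\,\sigma_{t-1}\text{ on }D_t\},\qquad U=\{f_t(x_t^\star)\ge f(x_t^\star)\}.
\]
A standard normal $Z$ satisfies $\Prob[\abs{Z}>u]\le2e^{-u^2/2}$ and $\Prob[Z\ge1]>0.15$. Hence $\Prob_t[C]\ge1-1/(20T)$ by a union bound, $\Prob_t[U]\ge0.15$, and $\Prob_t[C\cap U]\ge1/10$.

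Put $\ell=\max_{D_t}(f-c\,\sigma_{t-1})$ and $m=\min\{f(x_t^\star)-\ell,\,2B\}\ge0$. Both are determined by the history. Since $x_t$ maximizes $f_t$ on $D_t$, on $C$ we have
\[
\ell\le f_t(x_t)\le f(x_t)+c\,\sigma_{t-1}(x_t)\le\ell+2c\,\sigma_{t-1}(x_t).
\]
On $C\cap U$ we also have $f(x_t^\star)\le f_t(x_t)$, so $m\le2W_t$ there. It follows that $m\le20\,\E_t[W_t]$. On $C$, the first two inequalities give $\Delta_t\le f(x_t^\star)-\ell+c\,\sigma_{t-1}(x_t)$. Together with $\Delta_t\le2B$, this yields $\Delta_t\le m+2W_t$ on $C$. Therefore
\[
\E_t[\Delta_t]\le22\,\E_t[W_t]+\frac{B}{10T}\qquad\text{on }E_t.
\]

\textbf{Summing over rounds.} The variable $X_t=\mathbf{1}_{E_t}(\Delta_t-22W_t)$ is $\cH_t$-measurable, lies in $[-22B,2B]$, and has $\E_t[X_t]\le B/(10T)$. The Azuma--Hoeffding inequality states that adapted variables with values in a fixed interval of length $s$ satisfy $\sum_{t\le T}(X_t-\E_t[X_t])\le s\sqrt{T\ln(1/\delta')/2}$ with probability at least $1-\delta'$. Taking $s=24B$ and $\delta'=\delta/2$ gives
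\[
\sum_{t=1}^TX_t\le\frac{B}{10}+17B\sqrt{T\ln(2/\delta)}\le18B\sqrt{T\ln(2/\delta)}.
\]
With probability at least $1-\delta$, this bound and all the $E_t$ hold together. In that case
\[
R_T\le\sum_{t=1}^T\Big(\Delta_t+\frac1{t^2}\Big)\le22\,c\sum_{t=1}^T\sigma_{t-1}(x_t)+18B\sqrt{T\ln(2/\delta)}+2,
\]
and Lemma~\ref{lem:sum} completes the proof.\qed

\end{document}
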